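# On the Convergence of Set-Based Multiobjective Search: Every Semialgebraic Pareto-Compliant Indicator Needs as Many Offspring as Parents

Claude

*Autonomous unpublished manuscript*

***Abstract*— The hill climber SPAM of Zitzler, Thiele, and Bader keeps $m$ solutions and exchanges up to $k$ of them per iteration. It converges to an optimal set if its set preference relation is $k$-greedy. This always holds for $k=m$, and for the hypervolume indicator it is known to fail for $k<m$. We show that the failure is a consequence of strict Pareto compliance and mild regularity. Consider $n\ge2$ objectives and a strictly Pareto-compliant indicator that is a) semialgebraic, b) continuous and additive, or c) continuous, with $n\ge(m-1)^2$. Then SPAM converges on all finite problems if and only if $k=m$. Every continuous strictly Pareto-compliant indicator requires $k>\min\{m,n\}/4$, and none is 1-greedy for $m\ge2$. On the other hand, any strictly Pareto-compliant indicator can be turned into a lexicographic sequence of indicators whose optimum is reached with $k=1$. The expected number of iterations is $O(|\mathcal X|\,m\log m)$, where $\mathcal X$ is the decision space.**

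***Index Terms*— Archiving, convergence, multiobjective optimization, Pareto compliance, quality indicators.**

## I. Introduction

An indicator-based multiobjective optimizer searches a space of solution sets, usually by changing a few solutions at a time. Zitzler, Thiele, and Bader [17] model such optimizers by a hill climber, SPAM, that replaces up to $k$ of its $m$ solutions per step. Their convergence theorem [17, Theorem 4.3] assumes that the set preference relation is *$k$-greedy*: an optimal set must be reachable from everywhere by such steps without deterioration. Every relation is $m$-greedy [17, Theorem 4.4], but $k=m$ allows the search to depend on guessing an entire optimal set at once. Two questions therefore arise: 1) which quality indicators satisfy the assumption with $k<m$; and 2) how can a preference relation be designed so that they do?

The first question has been studied one indicator at a time. In [17], the hypervolume and epsilon indicators are shown not to be 1-greedy, and the range $1<k<m$ is left open. Bringmann and Friedrich [3] settled it for the hypervolume: no $k<m$ suffices. They, and Ulrich and Thiele [14], also bound the share of the optimal hypervolume that remains reachable. Beume *et al.* [1] obtained a positive result for linear fronts. Weaker forms of convergence are available with one offspring, namely to a set that no other set of the same size dominates [9], or to a grid approximation of the front [7].

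Meanwhile, further Pareto-compliant indicators are known, such as weighted hypervolumes [16], combined indicators [4], and the integral $R_2$ indicator [12]. Wittmann and Boehmer [15] have characterized all those that are continuous and additive. One may hope that some of these, or an indicator yet to be designed, has no non-global local optima. This paper shows that in broad classes none does. It:

1) turns the convergence theorem of [17] into an exact criterion, $k=m$, for all Pareto-compliant indicators that are semialgebraic, or continuous and additive, with any number $n\ge2$ of objectives;
2) proves from Pareto compliance and continuity alone that $k>\min\{m,n\}/4$ is necessary, and that $k=m$ is necessary if $n\ge(m-1)^2$;
3) answers the open question of [17] for the epsilon indicator with $n\ge3$; and
4) constructs Pareto-compliant preference relations outside these classes for which $k=1$ suffices, in one case with a polynomial bound on the convergence time.

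The first result contains the ineffectiveness theorem of [3] for the hypervolume as a special case. The lower bounds also apply to stationary selection rules that accept worse sets.

Section II fixes the terms. Section III presents the convergence criterion, and Section IV the 1-greedy relations. The two longer proofs are given in the Appendix.

## II. Convergence and Traps

### A. Basic Terms

Unlike [17], we maximize objectives and indicators; the two conventions differ by a sign. Throughout, $n\ge2$, $m\ge2$, and $1\le k\le m$, and we write $[m]=\{1,\dots,m\}$. The objective space is an open box, scaled to $\mathcal Z=(0,1)^n$. Vectors are compared componentwise. For a finite set $A\subset\mathcal Z$, let $\mathrm{Max}(A)$ be its set of maximal elements and
$$D(A)=\{z\in\mathbb R^n\mid \exists a\in A: z\le a\}.$$
An *indicator* $I$ assigns a real number to each nonempty finite subset of $\mathcal Z$. We put $F_j(p_1,\dots,p_j)=I(\{p_1,\dots,p_j\})$.

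*Definition 2.1:* An indicator $I$ is

1) *Pareto compliant* if $D(B)\subsetneq D(A)$ implies $I(B)<I(A)$;
2) *continuous* if $F_m$ is continuous on $\mathcal Z^m$;
3) *semialgebraic* if the graph of $F_m$ is a finite Boolean combination of sets defined by polynomial inequalities;
4) *additive* [15] if $I(A\cup B)=I(A)+I(B)-I(A\wedge B)$, where $A\wedge B$ consists of the componentwise minima of all pairs $a\in A$, $b\in B$.

Compliance is thus always meant in the strict sense. In the terms of [17], the relation induced by $I$ refines weak Pareto dominance.

Any finite formula built from arithmetic operations, roots, minima, maxima, and case distinctions on inequalities is semialgebraic. It need not be continuous. Examples are the hypervolume and its sums with the epsilon indicator, IGD$^+$, or an $R_2$ indicator with finitely many weights. Weighted hypervolumes and the integral $R_2$ indicator are continuous and additive [15].

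A *problem* is a finite set $\mathcal X$ with $|\mathcal X|\ge m$ together with a map $f:\mathcal X\to\mathcal Z$. A *population* is an $m$-element subset of $\mathcal X$, and populations are compared through their images under $f$.

In each iteration, SPAM draws a population $P'$ with $|P'\setminus P|\le k$, where $P$ is the current one, and accepts it if it is at least as good as $P$. The distribution of $P'$ depends only on $P$ and gives every such population positive probability. SPAM *converges* on a problem if, from every initial population, the probability of holding an optimal population tends to 1.

A relation is *$k$-greedy* if, on every problem, an optimal population can be reached from every population by accepted steps. By [17, Theorem 4.3], this implies convergence on all problems. The converse is immediate.

### B. Traps

All our lower bounds use the following obstruction.

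*Definition 2.2:* A *trap* for $I$ is a finite set $Y\subset\mathcal Z$ with two $m$-element subsets $A,B$ such that
$$I(B)>I(A)>I(E)$$
for every other nonempty $E\subseteq Y$ with $|E|\le m$. Its *width* is $|B\setminus A|$.

The inequalities are strict and include smaller sets. A trap therefore persists if ties of $I$ are broken by further indicators, or if populations may shrink.

Traps also obstruct algorithms other than hill climbers. A *stationary $(m+k)$-scheme* draws $k$ offspring independently and uniformly from $\mathcal X$. It then selects $m$ of the parents and offspring by a fixed, possibly randomized rule that sees only their objective vectors. The rule may accept worse populations.

*Lemma 2.3:* If $I$ has a trap of width greater than $k$, then neither SPAM nor any stationary $(m+k)$-scheme converges to $I$-optimal populations on all problems.

*Proof:* Take $\mathcal X=Y$ and let $f$ be the identity. Started in $A$, SPAM never moves. A scheme that never leaves $A$ on this problem fails as well.

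Otherwise, some offspring set $O\subseteq Y$ makes the scheme leave $A$ with positive probability. The problem $A\cup O$ does not contain $B$, so $A$ is its unique optimum. On this problem the populations $P_t$ satisfy $\Pr[P_{t+1}\ne A]\ge c\Pr[P_t=A]$ for a constant $c>0$. Hence $\Pr[P_t=A]$ does not tend to 1. ■

## III. Convergence Results for Unary Indicators

The main result is the following.

*Theorem 3.1:* Let $n,m\ge2$, and let $I$ be a Pareto-compliant indicator that satisfies at least one of these conditions:

a) $I$ is semialgebraic;

b) $I$ is continuous and additive;

c) $I$ is continuous and $n\ge(m-1)^2$.

Then $I$ has a trap of width $m$. Consequently, SPAM with indicator $I$ converges on all problems if and only if $k=m$.

The consequence follows from Lemma 2.3 and [17, Theorems 4.3 and 4.4]. The traps for the three cases are constructed in Sections III-B to III-D.

### A. Local Traps in the Plane

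For a) and b), we set all but two objectives to $1/2$. This preserves dominance and all hypotheses, so we may assume $n=2$. Write $p_i=(x_i,y_i)$ and
$$\Omega_j=\{(p_1,\dots,p_j)\in\mathcal Z^j\mid x_1<\dots<x_j,\ y_1>\dots>y_j\}.$$
By compliance, $F_j$ is strictly increasing in each coordinate on $\Omega_j$.

Given $P\in\Omega_m$, we will place a second point $b_i$ near each $p_i$. For $S\subseteq[m]$, let $P_S$ arise from $P$ by substituting $b_i$ for $p_i$ for all $i\in S$, and put
$$\phi(S)=F_m(P_S)-F_m(P).$$

*Lemma 3.2:* Let $I$ be Pareto compliant and $F_m$ continuous near $P\in\Omega_m$. There is a $\delta_0>0$ with the following property. If $\|b_i-p_i\|_\infty<\delta_0$ for all $i$ and
$$\phi([m])>0>\phi(S)\qquad\text{for all }\emptyset\ne S\subsetneq[m],\tag{1}$$
then the points $p_i,b_i$ form a trap of width $m$.

*Proof:* Condition (1) forces $b_i\ne p_i$. It also handles all sets that contain exactly one point of each pair. Any other set $E$ of at most $m$ of the points misses some pair $\{p_i,b_i\}$.

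Lower $p_i$ slightly, so that $F_m$ decreases, and then raise all $m$ points by $(\delta_0,\delta_0)$. For small $\delta_0$, each of the $m$ configurations $P^i$ obtained in this way has $F_m(P^i)<F_m(P)$. Every point of $E$ lies below a point of $P^i$, strictly in both coordinates. Thus $D(E)\subsetneq D(P^i)$ and $I(E)<F_m(P)$. ■

### B. Semialgebraic Indicators

Suppose that $F=F_j$ is analytic near a configuration in $\Omega_j$ and has positive first partial derivatives there. Define
$$s_a=F_{x_a}/F_{y_a},\qquad u_a=\partial_{x_a}-s_a\partial_{y_a}.$$
The vector field $u_a$ moves the $a$th point while keeping the indicator value fixed, and $s_a$ is the tradeoff rate along this move. The Hessian of $F$ in the directions $u_a,u_b$ is
$$H_{ab}=F_{x_ax_b}-s_aF_{y_ax_b}-s_bF_{x_ay_b}+s_as_bF_{y_ay_b}.$$
It is symmetric, and the quotient rule gives
$$u_as_b=H_{ab}/F_{y_b}.\tag{2}$$
In other words, $H_{ab}\neq0$ means that moving point $a$ changes the tradeoff preferred for point $b$. Testing separability through such rates is a classical idea of Leontief [8].

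*Definition 3.3:* A configuration $P\in\Omega_j$ is *coupled* if $F_j$ is analytic near $P$ with positive first partial derivatives, and the graph on $[j]$ with edges $\{a,b\}$ for $a\neq b$ and $H_{ab}(P)\ne0$ is connected.

The central step is to show that compliance forces coupling. Its proof is in the Appendix.

*Theorem 3.4:* Every semialgebraic Pareto-compliant indicator has a coupled configuration in $\Omega_m$.

*Proof of Theorem 3.1 a):* Let $P$ be coupled, and evaluate all derivatives at $P$. For $\sigma\in\mathbb R^m$ put
$$\mathrm{cut}_\sigma(S)=\sum_{i\in S,\ j\notin S}\sigma_i\sigma_jH_{ij}.$$
By connectivity, this is a nonzero polynomial in $\sigma$ whenever $\emptyset\ne S\subsetneq[m]$. Choose $\sigma$ so that none of these polynomials vanishes at any vector $(\pm\sigma_1,\dots,\pm\sigma_m)$. Then choose the signs to maximize $\sum_{i<j}\sigma_i\sigma_jH_{ij}$. Flipping the signs on $S$ changes this sum by $-2\,\mathrm{cut}_\sigma(S)$, so all these cuts are positive.

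Let $\varepsilon>0$ be smaller than each of them divided by $2m$. Define $\gamma_i$ by
$$\gamma_i+\tfrac12\sigma_i^2H_{ii}=\varepsilon-\tfrac12\sum_{j\ne i}\sigma_i\sigma_jH_{ij},$$
and put $b_i=p_i+\delta\sigma_i(1,-s_i)+\delta^2(0,\gamma_i/F_{y_i})$. In the Taylor expansion of $\phi(S)$, the terms linear in $\delta$ vanish, and
$$\begin{aligned}\phi(S)&=\delta^2\Big(\sum_{i\in S}\big(\gamma_i+\tfrac12\sigma_i^2H_{ii}\big)+\sum_{i,j\in S,\ i<j}\sigma_i\sigma_jH_{ij}\Big)+O(\delta^3)\\&=\delta^2\big(\varepsilon|S|-\tfrac12\mathrm{cut}_\sigma(S)\big)+O(\delta^3).\end{aligned}$$
For small $\delta>0$, condition (1) holds and Lemma 3.2 applies. ■

### C. Additive Indicators

For additive indicators, only neighboring points interact, and no derivatives are needed. The trap consists of two interleaved sets, an idea familiar from the hypervolume counterexamples in [3], [17].

*Proof of Theorem 3.1 b):* A continuous compliant indicator satisfies
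$$D(A)\subseteq D(B)\ \Rightarrow\ I(A)\le I(B)\tag{3}$$
for sets of size at most $m$. To see this, raise all points of $B$ and pass to the limit. In particular, $I(A)$ depends only on $D(A)$. With $g=F_1$, additivity now yields by induction
$$F_m(P)=\sum_{i=1}^m g(x_i,y_i)-\sum_{i=1}^{m-1}g(x_i,y_{i+1})\qquad(P\in\Omega_m).$$

Fix any $P\in\Omega_m$, and let $b_i=(x_i+\xi_i,\,y_i-\eta)$ with small $\xi_i\ge0$ and $\eta>0$. Then
$$\phi(S)=\sum_{i\in S}c_i+\sum_{i:\ i,i+1\in S}J_i,$$
where $c_i=\phi(\{i\})$ and
$$J_i=g(x_i+\xi_i,y_{i+1})-I\big(\{(x_i,y_{i+1}),(x_i+\xi_i,y_{i+1}-\eta)\}\big).$$
For fixed $\eta$, both $c_i$ and $J_i$ depend only on $\xi_i$. We have $J_i=0$ for $\xi_i=0$, and $J_i>0$ for $\xi_i>0$ by compliance. Put $J_0=J_m=0$.

Fix a small $\delta<\delta_0$. Take $\eta<\delta$ so small that $c_i>0$ at $\xi_i=\delta$ for all $i$. We choose $\xi_1,\dots,\xi_m\in(0,\delta)$, in this order, such that
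$$c_i+\tfrac12(J_{i-1}+J_i)=0.$$
The left side is positive at $\xi_i=\delta$. At $\xi_i=0$, the point $b_i$ is dominated by $p_i$. Hence $c_i<0$, and for $i>1$ also $c_i+J_{i-1}=\phi(\{i-1,i\})-\phi(\{i-1\})<0$. The left side is therefore negative at $\xi_i=0$, and a solution exists by continuity.

Now $-2\phi(S)$ is the sum of the $J_i$, $1\le i<m$, for which exactly one of $i,i+1$ lies in $S$. Thus $\phi([m])=0$, and $\phi(S)<0$ for all other nonempty $S$. Raising $b_1$ slightly gives (1). ■

### D. Continuous Indicators

With continuity as the only regularity assumption, a fixed-point argument gives traps whose width grows with the number of objectives. The proof is in the Appendix.

*Theorem 3.5:* Let $I$ be continuous and Pareto compliant, and let $r$ be an integer with $1\le r<\min\{m,n\}$. Then $I$ has a trap of width at least
$$2+\lfloor r(n-r)/n\rfloor .$$

*Proof of Theorem 3.1 c):* From $n\ge\max\{2,(m-1)^2\}$ we get $n\ge m$, so $r=m-1$ is admissible. Since $r(n-r)/n=r-r^2/n\ge m-2$, the width is $m$. ■

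*Corollary 3.6:* If SPAM converges on all problems for a continuous Pareto-compliant indicator, then $k\ge2$ and $k>\min\{m,n\}/4$.

*Proof:* Take $r=\min\{m-1,\lfloor n/2\rfloor\}$. Then $r(n-r)/n\ge r/2$ and $r\ge(\min\{m,n\}-1)/2$. Lemma 2.3 gives $k\ge2+\lfloor r/2\rfloor$, which implies both bounds. ■

### E. The Epsilon Indicator

The epsilon indicator with reference set $R$ is
$$I_\epsilon(A)=-\max_{r\in R}\min_{a\in A}\max_{i}\,(r_i-a_i).$$
It is only weakly compliant, so Theorem 3.1 does not cover it. A direct construction settles the question of [17].

*Theorem 3.7:* For all $n\ge3$ and $m\ge2$, there is a reference set of size $2m$ for which $I_\epsilon$ has a trap of width $m$.

*Proof:* We use integer vectors, which can afterwards be translated and uniformly scaled into $\mathcal Z$. Let $r^0=(0,-2m,1)$ and $r^j=(j,-j,0)$ for $1\le j<2m$, padded with zeros if $n>3$. Let $e^j$ be the componentwise maximum of $r^j$ and $r^{j+1}$, with indices modulo $2m$.

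The vector $e^j$ weakly dominates exactly these two reference points, so the $e^j$ correspond to the edges of a cycle of length $2m$. The only sets of at most $m$ edges that cover the cycle are $A=\{e^j\mid j\text{ even}\}$ and $B=\{e^j\mid j\text{ odd}\}$. Both have value 0. By integrality, all other sets of size at most $m$ have value at most $-1$.

Raise the points of $B$ by $1/2$ in every coordinate. Then $I_\epsilon(B)=1/2$ and $I_\epsilon(A)=0$, while all other values are at most $-1/2$. ■

## IV. Design of 1-Greedy Preference Relations

Theorem 3.1 and Corollary 3.6 concern a single indicator with some regularity. We now show that one offspring can suffice if either restriction is lifted.

### A. Sequences of Indicators

Let $I$ be any Pareto-compliant indicator. Applying the increasing map $v\mapsto v/(1+|v|)$ gives an indicator $\tilde I$ with values in $(-1,1)$.

*Definition 4.1:* For a nonempty finite $A\subset\mathcal Z$, let $s=\min\{m,|\mathrm{Max}(A)|\}$. For $j=1,\dots,s$, let $g_j$ be the point $a\in\mathrm{Max}(A)\setminus\{g_1,\dots,g_{j-1}\}$ whose *key*
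$$\big(\tilde I(\{g_1,\dots,g_{j-1},a\}),\,a_1,\dots,a_n\big)$$
is lexicographically largest. The *signature* of $A$ lists the keys of $g_1,\dots,g_s$, followed by $m-s$ copies of $(-1,\dots,-1)$. The *greedy relation* of $I$ prefers the set with the lexicographically larger signature.

This is a sequence of $m(n+1)$ indicators in the sense of [17, Definition 2.6]. If $I$ is semialgebraic, so are all of them.

*Theorem 4.2:* The greedy relation of a Pareto-compliant indicator $I$ has the following properties.

1) It is a total preorder, and it strictly prefers $A$ to $B$ whenever $|A|,|B|\le m$ and $D(B)\subsetneq D(A)$.
2) It is 1-greedy. Suppose mutation replaces a uniformly chosen member by a uniformly chosen solution, and does nothing if this would shrink the population. Then SPAM reaches an optimum of the relation within an expected $|\mathcal X|\,m(1+\ln m)$ iterations.
3) Suppose also that $I(A)$ depends only on $D(A)$ and that $I$, with $I(\emptyset)=0$, is monotone and submodular, as the hypervolume is. Then every optimum of the relation has at least $1-1/e$ times the largest $I$-value of a population.

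*Proof:* Let $Y$ be a finite set with greedy points $g_1,\dots,g_s$, and let $D(A)\subseteq D(Y)$. Call the largest $j\le s$ with $g_1,\dots,g_j\in A$ the *level* of $A$. We claim that the first $j$ keys of $A$ and $Y$ agree. Moreover, if $j<s$, the next key of $A$ is smaller, and if $j=s$, the signatures agree.

Suppose $g_1,\dots,g_i$ with $i<s$ are also the first greedy points of $A$. Let $a$ be another point of $\mathrm{Max}(A)$, and choose $y\in\mathrm{Max}(Y)$ with $y\ge a$. Then $y\notin\{g_1,\dots,g_i\}$, because $a$ is maximal in $A$. By compliance, the key of $a$ is smaller than that of $y$ unless $a=y$. The key of $y$ is smaller than that of $g_{i+1}$ unless $y=g_{i+1}$.

Hence the next key of $A$ equals that of $Y$ if $g_{i+1}\in A$, and it is smaller otherwise. Finally, if $j=s<m$, then $\mathrm{Max}(A)=\mathrm{Max}(Y)$. This proves the claim.

For 1), apply the claim with $Y=A$ to the set $B$, which misses a point of $\mathrm{Max}(A)$.

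For 2), take $Y=f(\mathcal X)$. By the claim, a population of higher level is strictly better, and the optima are the populations of level $s$. The level therefore never decreases. At level $j<s$, fix $j$ members that represent $g_1,\dots,g_j$. Replacing any other member by a solution with vector $g_{j+1}$ raises the level, and this happens with probability at least $(m-j)/(m|\mathcal X|)$. Summing the expected waiting times gives the bound.

For 3), note that an optimum contains the greedy subset of $\mathrm{Max}(Y)$, and that every population is weakly dominated by at most $m$ points of $\mathrm{Max}(Y)$. For a monotone submodular function vanishing at $\emptyset$, the greedy subset attains at least $1-1/e$ times the best value of a subset of size at most $m$ [10]. ■

Attaining the factor $1-1/e$ by single exchanges under a modified objective has a precedent in the work of Filmus and Ward [5] on coverage problems. In Theorem 4.2, the modified preference is also Pareto compliant, and the search converges to its global optimum.

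### B. A Single Irregular Indicator

The regularity assumptions of Section III cannot simply be omitted. The example is a lexicographic version of the multilevel grid of Laumanns [7].

*Theorem 4.3:* There is a real-valued Pareto-compliant indicator that is 1-greedy for every $m$.

*Proof:* The *cells* of level $l\ge1$ are the half-open dyadic cubes of side $2^{-l}$ in $[0,1)^n$. Cells of equal level are compared by their lower corners. Enumerate all cells as $Q_1,Q_2,\dots$ by increasing level, so that within a level dominating cells come first.

Let $M(A)$ be the set of cells that meet $A$ and are maximal among such cells of their level. Put $I(A)=\sum_{Q_t\in M(A)}3^{-t}$. Two sets are then ranked by the first cell on which $M$ differs.

Suppose $D(B)\subsetneq D(A)$. A sufficiently fine level shows $M(A)\ne M(B)$. A cell in $M(B)\setminus M(A)$ is strictly dominated by a cell of $M(A)$, which comes earlier and is not in $M(B)$. So the first difference lies in $M(A)$, and $I$ is compliant.

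Now let $A,B$ be populations with $I(B)>I(A)$, and let $Q\in M(B)\setminus M(A)$ be the first difference. Let $\mathcal Q$ consist of $Q$ and the earlier cells of $M(B)$; the latter are also the earlier cells of $M(A)$. Then $\mathcal Q\subseteq M(A\cup B)$. Indeed, a cell of $M(A\cup B)\subseteq M(A)\cup M(B)$ strictly dominating a member of $\mathcal Q$ would precede $Q$ and thus lie in $M(B)$, which is impossible. In particular, $Q$ does not meet $A$.

The inclusion-minimal cells of $\mathcal Q$ are disjoint, include $Q$, and all meet $B$. So there are at most $m$ of them, and all except $Q$ meet $A$. Keep one member of $A$ in each of these, and replace some other member by a member of $B$ in $Q$. The resulting population $A'\subseteq A\cup B$ meets every cell of $\mathcal Q$. Hence $\mathcal Q\subseteq M(A')$ and $I(A')>I(A)$. Every non-optimal population thus has an improving single exchange. ■

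## V. Conclusion

For semialgebraic Pareto-compliant indicators, and for continuous additive ones, the guarantee $k=m$ of [17] cannot be lowered, even with two objectives. The same holds for all continuous Pareto-compliant indicators when $n\ge(m-1)^2$. Within these classes, replacing the hypervolume by another indicator cannot give convergence with fewer offspring. Sequences of indicators can: they allow $k=1$ together with Pareto compliance and a polynomial convergence time.

One case remains undecided. For continuous indicators that are neither semialgebraic nor additive, with $n<(m-1)^2$, we have only the lower bound of Theorem 3.5. It is also open how short a 1-greedy Pareto-compliant sequence of semialgebraic indicators can be.

## Appendix

We use two standard facts [2] about a semialgebraic function on an open box. It satisfies a nontrivial polynomial equation, and it is analytic outside the zero set of a nonzero polynomial. We also need the following form of Puiseux's theorem with parameters; see [11] for a more general version.

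*Lemma A.1:* Let $G$ be a bounded semialgebraic function on $U\times(0,\eta)$, where $U$ is an open box. There are an open box $U'\subseteq U$, an integer $N\ge1$, and $\tau_0>0$ such that $G(z,\tau^N)$ extends analytically from $U'\times(0,\tau_0)$ to $U'\times(-\tau_0,\tau_0)$.

*Proof:* Let $Q(z,h,G)=0$ with $Q\neq0$ squarefree. Let $R(z,h)\neq0$ be the product of the leading coefficient of $Q$, its discriminant (both in the last variable), and a polynomial off whose zeros $G$ is analytic. Write $R=h^aR_1$ with $h\nmid R_1$, and choose $z_0\in U$ with $R_1(z_0,0)\ne0$.

Take a small complex polydisc about $(z_0,0)$ and remove $\{h=0\}$. Over this set, whose fundamental group is $\mathbb Z$, the roots of $Q$ form a finite unramified covering. So for some $N$, the function $G(z,\tau^N)$ continues holomorphically to a polydisc with $\{\tau=0\}$ removed.

Its product with the leading coefficient is bounded, so it has at most a pole along $\tau=0$. Since $G$ is bounded, the negative Laurent coefficients vanish for real $z$, and hence identically. ■

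*Proof of Theorem 3.4:* We show by induction on $j\le m$ that $\Omega_j$ contains a coupled configuration. Wherever $F_j$ is analytic, strict monotonicity makes its first partial derivatives nonnegative, and positive on a dense open subset. This settles $j=1$.

*Adding a nearly dominated point.* Let $j<m$. The coupled configurations form a nonempty open subset of $\Omega_j$. Let $z=(x_0,P)$ range over a small box in which $P=(p_1,\dots,p_j)$ is coupled and $0<x_0<x_1$. For small $h>0$, add the point
$$p_0=(x_0,y_0),\qquad y_0=y_1+h.$$
Write $F=F_{j+1}(p_0,\dots,p_j)$, and let $G(z,h)$ be the same function in the coordinates $(z,h)$. Compliance gives
$$F_j(P)<G(z,h)<F_j\big(p_1+(h,h),\dots,p_j+(h,h)\big).$$
Thus $G$ is bounded and tends to $F_j(P)$ as $h\to0$.

By Lemma A.1, after shrinking the box, $G$ is analytic in $z$ and $\tau=h^{1/N}$ up to and including $\tau=0$. In particular, all $z$-derivatives of $G$ converge to those of $F_j$ as $h\to0$.

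Symbols such as $\partial_{y_1}$, $s_a$, and $H_{ab}$ will refer to $F$ in the original coordinates. In the coordinates $(z,h)$, we have $\partial_h=\partial_{y_0}$, and the derivative with respect to $y_1$ at fixed $h$ is
$$T=\partial_{y_0}+\partial_{y_1}.$$
The other $z$-derivatives are unchanged.

A nonzero analytic function of $(z,\tau)$ becomes a power of $\tau$ times a nowhere vanishing function after the box and the range of $\tau$ are shrunk. So $G-F_j=\tau^d\psi$ with $d\ge1$ and $\psi$ nowhere zero. Then
$$G_h=\tau^{d-N}(d\psi+\tau\psi_\tau)/N,\qquad G_{x_0}=\tau^d\psi_{x_0},$$
and $G_{x_0}$ is not identically zero. After shrinking again,
$$s_0=G_{x_0}/G_h=h^\beta\chi(z,\tau),\tag{4}$$
where $\beta\ge1$ and $\chi$ is analytic and nowhere zero, also at $\tau=0$. We may further assume that $F_{y_b}>0$ for $b\ge2$.

Let $V$ be the resulting connected open set of configurations with $h>0$. Let $V'$ be its dense open subset on which all first partial derivatives of $F$ are positive. Each function $F_{y_a}F_{y_b}H_{ab}$ extends analytically to $V$. Hence $H_{ab}$ either vanishes on $V'$ or is nonzero on a dense open subset.

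Let $\Gamma$ be the graph on $\{0,\dots,j\}$ formed by the pairs of the second kind. It suffices to prove that $\Gamma$ is connected, since finitely many dense open sets intersect.

*The pair $\{0,1\}$ is an edge.* We have
$$F_{y_1}\,u_1s_0=F_{y_1}\partial_{x_1}s_0-F_{x_1}Ts_0+F_{x_1}\partial_hs_0 .$$
Fix $z$ and let $h\to0$. The factor $F_{y_1}$ stays bounded because $0\le F_{y_1}\le TF$, and $F_{x_1}$ tends to $\partial_{x_1}F_j>0$. By (4), the first two terms are $O(h^\beta)$, while the third is
$$h^{\beta-1}\big(\beta\,\chi(z,0)\,\partial_{x_1}F_j+o(1)\big).$$
So the right side is nonzero on an open subset of $V$. By (2), $\{0,1\}$ is an edge.

*The old connections are inherited.* This needs an argument because the entries $H_{1b}$ need not converge to those of $F_j$. Suppose that the component $K$ of $\Gamma$ containing 0 and 1 is not everything, and let $b\notin K$. By (2),
$$u_as_b=0\quad\text{on }V'\text{ for all }a\in K.\tag{5}$$
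Therefore $s_b$ is also annihilated by the commutator
$$[u_0,u_1]=(u_1s_0)\partial_{y_0}-(u_0s_1)\partial_{y_1}=H_{01}\Big(\frac{\partial_{y_0}}{F_{y_0}}-\frac{\partial_{y_1}}{F_{y_1}}\Big).$$
At each point with $H_{01}\ne0$, there is thus a number $c$ with $\partial_{y_0}s_b=cF_{y_0}$ and $\partial_{y_1}s_b=cF_{y_1}$. Then $u_1s_b=0$ gives $\partial_{x_1}s_b=cF_{x_1}$. By density and continuity,
$$(TF)\,\partial_{x_1}s_b-F_{x_1}\,Ts_b=0\quad\text{on }V.\tag{6}$$
For $a\in K$ with $a\ge2$, identity (5) likewise holds on all of $V$.

These identities and (6) involve only $z$-derivatives of $G$, so we can let $h\to0$. We obtain $u_as_b=0$ *for the function $F_j$*, for all $a\in K\setminus\{0\}$ and $b\notin K$. Both index sets are nonempty, and they partition $[j]$. This contradicts the fact that $P$ is coupled. ■

*Proof of Theorem 3.5:* We let one point, the center, almost dominate $n$ other points, the leaves. We then find two nearby centers whose best companion leaves differ widely. The fixed-point step resembles the proof of the Knaster–Kuratowski–Mazurkiewicz–Shapley theorem in [13]. We use (3), which holds in every dimension.

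*The points.* Choose a set $C\cup\{w\}\subset\mathcal Z$ of $m-r$ mutually incomparable points, where $|C|=m-r-1$. Choose $\rho>0$ so that the box $w-[0,2\rho]^n$ lies in $\mathcal Z$ and all its points are incomparable with those of $C$.

For $\lambda\in[\rho,2\rho]^n$, let the *leaf* $q_i$ arise from $w$ by subtracting $\lambda_i$ from every coordinate except the $i$th. A *center* is a point $p=w-\theta t$, where $0\le\theta\le\rho/2$ and $t$ lies in the simplex $\Delta=\{t\ge0\mid\sum_it_i=1\}$.

The leaves are mutually incomparable, and no leaf weakly dominates a center. Moreover, $p\ge q_i$ if and only if $\theta t_i=0$. For $r$-element sets $S\subseteq[n]$, put
$$W_S(p)=I\big(C\cup\{p\}\cup\{q_i\mid i\in S\}\big),\qquad W(p)=\max_SW_S(p).$$
The function $W(w-\theta t)$ is strictly decreasing in $\theta$ and equals $v_0=I(C\cup\{w\})$ at $\theta=0$.

There is a $v<v_0$ such that, for all $\lambda$ and $t$:

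1) $W(w-\rho t/2)<v$;
2) every nonempty set of at most $m$ leaves, centers, and points of $C$ has value below $v$ if it omits a point of $C$ or contains no center.

Indeed, a set that omits $c\in C$ has value at most $I((C\setminus\{c\})\cup\{w\})<v_0$. The other cases follow from compliance, continuity, and compactness.

Consequently, each $t\in\Delta$ determines a unique center $p(t)=w-\theta t$ with $W(p(t))=v$. It has $\theta>0$ and depends continuously on $(\lambda,t)$. Call $S$ *optimal at $t$* if $W_S(p(t))=v$.

Leaves outside the support $\operatorname{supp}t$ are dominated by $p(t)$, whereas each leaf in the support strictly enlarges the dominated region. An optimal $S$ therefore satisfies
$$S\subseteq\operatorname{supp}t\ \text{ if }|\operatorname{supp}t|\ge r,\qquad S\supseteq\operatorname{supp}t\ \text{ otherwise}.\tag{7}$$

*Removing ties.* Fix $t$ with full support. The parameters $\lambda\in(\rho,2\rho)^n$ for which the optimal set at $t$ is unique form an open set. This set is also dense. If $S$ is optimal, increase $\lambda_i$ slightly for all $i\notin S$. This preserves $W_S(p(t))$ and strictly decreases all other $W_{S'}(p(t))$, so $p(t)$ is unchanged and $S$ becomes the unique optimum.

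By Baire's theorem, we can fix $\lambda$ so that the optimum is unique for a countable dense set of $t$. Let $K_S$ be the closure of the set of those $t$ at which $S$ is the unique optimum. The finitely many sets $K_S$ cover $\Delta$, and $S$ is optimal throughout $K_S$.

*A balanced point.* Let $\Phi(t)$ be the convex hull of the incidence vectors of the sets $S$ with $t\in K_S$. The correspondence
$$(t,\xi)\ \mapsto\ \Big(\operatorname*{argmin}_{t'\in\Delta}\langle t',\xi\rangle\Big)\times\Phi(t)$$
on the compact convex set $\Delta\times[0,1]^n$ has a closed graph and nonempty convex values. By Kakutani's theorem [6], it has a fixed point $(t,\xi)$. Thus $\xi\in\Phi(t)$, $\sum_i\xi_i=r$, and $\xi_i=\min_l\xi_l$ for all $i\in\operatorname{supp}t$.

If $|\operatorname{supp}t|<r$, then (7) gives $\xi_i=1$ on the support. All coordinates of $\xi$ would equal 1, contrary to $r<n$. Hence $|\operatorname{supp}t|\ge r$, and by (7), $\xi$ vanishes outside the support. Some coordinate in the support is then positive, so $\min_l\xi_l>0$. It follows that $t$ has full support and $\xi_i=r/n$ for all $i$.

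We obtain a probability distribution on the sets $S$ with $t\in K_S$ under which each index occurs with probability $r/n$. For two independent samples $S,S'$, the expectation of $|S'\setminus S|$ is $r(n-r)/n>0$. The samples coincide with positive probability, so some pair exceeds the expectation:
$$|S'\setminus S|\ge1+\lfloor r(n-r)/n\rfloor .$$

*The trap.* Choose $t',t''$ close to $t$ at which $S$ and $S'$, respectively, are the unique optima. The centers $p=p(t')$ and $p'=p(t'')$ are distinct. Put
$$Y=C\cup\{p,p'\}\cup\{q_1,\dots,q_n\},$$
$$A=C\cup\{p\}\cup\{q_i\mid i\in S\},\qquad B=C\cup\{p'\}\cup\{q_i\mid i\in S'\}.$$
Then $I(A)=I(B)=v$. We claim that every other nonempty $E\subseteq Y$ with $|E|\le m$ has value below $v$.

By 2), we may assume that $E$ contains $C$ and a center. If $E$ has $r$ leaves, it has only one center, and uniqueness of the optimum applies. If $E$ has fewer leaves, let $t',t''\to t$. Then $I(E)$ tends to the value of the set formed by $C$, $p(t)$, and these leaves. Since $t$ has full support, this value is below $v$. There are finitely many such types of $E$, so the claim holds for $t',t''$ close enough to $t$.

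Finally, raise $p'$ slightly. This increases $I(B)$, leaves $I(A)$ unchanged, and keeps all other values below $v$. The result is a trap of width $1+|S'\setminus S|$. ■
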